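# The Price of Pure Differential Privacy for Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private boosting algorithms divide their privacy budget among the rounds of boosting. Under pure differential privacy and with edge $\gamma$, they need about $\gamma^{-3}$ examples, although $\gamma^{-2}$ suffice for an exhaustive search over ensembles. We prove that no loss, splitting criterion or budget schedule removes this gap. For learners that select among $N$ base classifiers greedily, under arbitrary scores, the optimal sample size for error $\xi$ is $\Theta(\log N\log(1/\xi)/(\gamma^3\xi\varepsilon))$ once $N$ is polynomially large. The bound is unconditional, and exceeds the optimum for unrestricted private learners by a factor $\Theta(1/\gamma)$. We then drop the restriction to greedy learners. Under the bipartite planted clique conjecture, every polynomial-time purely private learner needs $\gamma^{-8/3+o(1)}$ examples, even to boost decision stumps on naive Bayes data. A new algorithm attains the exponent $8/3$ on these data. Both barriers disappear under approximate privacy.

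## 1 Introduction

Boosted decision trees are a standard model for tabular data, and such data often call for differential privacy (DP). Nock and Henecka (2020) asked how much of the boosting guarantee survives pure $\varepsilon$-DP. They observed that losses with better boosting rates tend to have larger sensitivity, and designed a tunable loss to balance the two. Their tradeoff concerns one way of adding noise. It leaves open whether a better booster could avoid the conflict altogether.

Later work makes the question quantitative. Under a weak learning assumption with edge $\gamma$, the optimal non-private sample size scales as $\gamma^{-2}$ (Larsen and Ritzert, 2022). Smooth boosting with a private weak learner keeps this exponent under approximate DP, but gives $\gamma^{-3}$ under pure DP (Bun et al., 2020; Asadi et al., 2022). The exponential mechanism over whole ensembles is purely private and needs only $\gamma^{-2}$ examples (Kasiviswanathan et al., 2011), but takes time exponential in $\gamma^{-2}$. A similar gap between algorithms appears for large-margin halfspaces (Nguyen et al., 2020).

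One could suspect the extra factor to be an artifact of composition. In private query release, the analogous cubic dependence on accuracy was recently improved to quadratic, first information-theoretically (Fitzsimons, 2026) and then efficiently (Zou, 2026). We show that boosting behaves differently.

**Our first contribution** is the optimal sample size of greedy private boosting, up to constants and in all parameters. A greedy learner repeatedly asks for the best base classifier under a score of its choice. The model covers any loss or splitting criterion, allows unlimited computation, and requires privacy only of the final output. We prove that dividing the budget evenly among rounds is optimal in this model.

**Our second contribution** applies to all polynomial-time learners. Under the bipartite planted clique conjecture, pure privacy, polynomial time and optimal sample size cannot hold together, although any two of them can. The learner may output any circuit and needs to succeed only with constant probability.

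**Our third contribution** is a polynomial-time algorithm that matches this second lower bound on the hard distributions. One natural learning problem thus has three tight exponents under pure DP:

| Learner | Privacy | Exponent of $1/\gamma$ | Lower bound |
|---|---|---|---|
| unrestricted | pure | $2$ | unconditional |
| polynomial time | pure | $8/3$ | bipartite planted clique |
| greedy | pure | $3$ | unconditional |

The first and last rows also hold for the worst case over all weakly learnable distributions. For that worst case we do not determine the polynomial-time exponent, which we place between $8/3$ and $3$.

Definitions are in §2 and the baseline upper bounds in §3. Our lower bound tool is presented in §4, then applied to greedy learners in §5 and to polynomial time in §6. We conclude in §7. All proofs are in the appendix.

## 2 Definitions

▷ **Batch learning.** Logarithms are natural and $[n]=\{1,\dots,n\}$. There are $N\ge2$ base classifiers with values in $\{\pm1\}$, and we write $L=\log N$. They may be splits, stumps or trees. We identify an observation with the vector $x\in\{\pm1\}^N$ of its base predictions, whose entries we call *attributes*. A sample is a list $S=((x_i,y_i))_{i\in[m]}$ with $y_i\in\{\pm1\}$. Its $j$-th *column* is $(x_{ij})_{i\in[m]}$. The error of a classifier $H:\{\pm1\}^N\to\{\pm1\}$ under a distribution $P$ is $\mathrm{err}_P(H)=\Pr_P[H(x)\ne y]$.

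▷ **Weak learning.** $P$ satisfies the *$\gamma$-weak learning assumption* ($\gamma$-WLA) if, for every distribution $w$ on the support of $P$, some $j$ has $\mathbb E_w[yx_j]\ge\gamma$. A *$(\gamma,\xi)$-learner* receives $S\sim P^m$ and outputs $H$ with $\mathbb E[\mathrm{err}_P(H)]\le\xi$, for every such $P$.

▷ **Differential privacy.** Two samples are neighbors if they differ in one example. A learner $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$$
for all neighbors $S,S'$ and all events $E$. It is $\varepsilon$-DP, or purely private, if $\delta=0$ (Dwork et al., 2006). In that case, changing $k$ examples changes probabilities by a factor at most $e^{\varepsilon k}$, a property known as group privacy. We always take $0<\varepsilon\le1$.

▷ **Restricted learners.** A *polynomial-time* learner runs in time polynomial in $N$ and $m$, and outputs a circuit. Our other model restricts access to the data instead of time.

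**Definition 1.** A *greedy learner* sees all the labels, and accesses the attributes through at most $\sqrt N$ adaptive queries. A query is any function $\mathrm{score}:[N]\times\{\pm1\}^m\to\mathbb R$. Its answer is the index $j$ that maximizes $\mathrm{score}(j,\text{column } j)$, together with that column. Ties go to the smallest index. The learner may use unlimited computation and randomness, and may output any classifier.

One query can read a chosen column or minimize a weighted error. It can also run the exponential mechanism (McSherry and Talwar, 2007), by including independent Gumbel noise in the scores. In top-down tree induction, the quality of a split depends only on its column, the labels and the columns chosen earlier. Every ensemble with at most $\sqrt N$ internal nodes grown in this way therefore comes from a greedy learner. This includes private tree induction in the style of Friedman and Schuster (2010), and the M$\alpha$-loss of Nock and Henecka (2020) under any calibration.

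## 3 Boosting with Composition

We first record the upper bounds. Parts (a) and (b) use smooth boosting (Barak et al., 2009), made private as in Bun et al. (2020) and Asadi et al. (2022). Part (c) follows Kasiviswanathan et al. (2011). We claim no novelty for these algorithms. A proof is included because we will match the logarithmic factors.

**Theorem 1.** *Let $\gamma,\xi\in(0,1/2]$. There are $(\gamma,\xi)$-learners that output a majority vote of $T=O(\log(1/\xi)/\gamma^2)$ base classifiers, with the following guarantees.*

*(a) $\varepsilon$-DP, with $T$ greedy queries, polynomial time and $m=O\!\left(\dfrac{L\log(1/\xi)}{\gamma^3\xi\varepsilon}\right)$.*

*(b) $(\varepsilon,\delta)$-DP for $0<\delta\le\xi/20$, with $T$ greedy queries, polynomial time and $m=O\!\left(\dfrac{L\sqrt{\log(1/\xi)\log(1/\delta)}}{\gamma^2\xi\varepsilon}\right)$.*

*(c) $\varepsilon$-DP, by enumerating $N^T$ votes, with $m=O\!\left(\dfrac{L\log(1/\xi)}{\gamma^2\xi\varepsilon}\right)$.*

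## 4 Masked Samples

All our lower bounds use one family of naive Bayes distributions. Call the parameters *admissible* if
$$\gamma\le 1/200,\qquad \xi\le1/256,\qquad N\ge(\gamma\xi\varepsilon)^{-50}.$$
We have not optimized these constants. From now on the parameters are admissible, and
$$d=\left\lceil\frac{4L}{\gamma^2}\right\rceil,\qquad \ell=\frac{\log(1/\xi)}{80\gamma^2}.$$

**Definition 2.** Under $\nu$, the attributes are independent with mean $-2\gamma$. For a $d$-subset $W\subseteq[N]$, the distribution $\nu_W$ is the same, except that the attributes in $W$ have mean $+2\gamma$. Under $P_W$, with probability $8\xi$ we have $y=+1$ and $x\sim\nu_W$, and otherwise $y=-1$ and $x\sim\nu$. A learner *solves the sparse problem* if, for every $W$, given $S\sim P_W^m$, it outputs $H$ with $\mathrm{err}_{P_W}(H)\le3\xi$ with probability at least $1/2$.

The attributes in $W$ have edge $2\gamma$, and the others are independent of the label.

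**Lemma 1.** *The majority vote over $W$ has error at most $N^{-2}$ under $P_W$. Every $(\gamma,\xi)$-learner with $m\le N$ solves the sparse problem.*

We will compare samples from $P_W$ with samples in which only a few examples distinguish $W$ from many alternatives.

**Definition 3.** A *masked sample* is a random tuple $(S,W,V,R)$ with $R\subseteq[m]$, $W\subseteq V\subseteq[N]$ and $|V|$ fixed, that satisfies the following condition. Given $V$, $R$ and the examples of $S$ outside $R$, the set $W$ is a uniform $d$-subset of $V$. The attributes in $V\setminus W$ are called *decoys*.

**Lemma 2.** *Let $\mathcal M$ be $\varepsilon$-DP, and let $(S,W,V,R)$ be a masked sample with $|V|\ge d^2$. For every $k\ge0$,*
$$\Pr\big[\,|R|\le k\ \text{ and }\ \mathrm{err}_{P_W}(\mathcal M(S))\le4\xi\,\big]\ \le\ e^{\varepsilon k}\,N^{81}\left(\frac{d^2}{|V|}\right)^{\ell}.$$

This is a packing bound in the tradition of Hardt and Talwar (2010), valid for arbitrary output classifiers. A masked sample need not be drawn from $P_W$, so an unrestricted learner may afford to fail on it. A restricted learner that cannot tell it from a true sample of $P_W$ must fail on both.

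## 5 The Dilemma for Greedy Learners

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all admissible parameters. Let $\mathcal M$ be $\varepsilon$-DP, and suppose that it is a $(\gamma,\xi)$-learner or solves the sparse problem. Then*
$$m\ge c_0\,\frac{L\log(1/\xi)}{\gamma^2\xi\varepsilon}.$$
*If $\mathcal M$ is greedy, then*
$$m\ge c_0\,\frac{L\log(1/\xi)}{\gamma^3\xi\varepsilon}.$$

These bounds match Theorem 1(c) and Theorem 1(a). The factor $\log(1/\xi)$, which can be removed without privacy (Larsen and Ritzert, 2022), is therefore necessary here.

The proof of the second bound builds decoys that behave like the attributes of $W$, except on a random $O(\gamma)$ fraction of the positive examples. There they are always wrong. Taken alone, each decoy column has exactly the law of an irrelevant column, so greedy selection almost never returns one. The learner then relies on $W$, and this choice reveals too much about the few exceptional examples.

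Neel et al. (2019) gave a barrier for private learners that call an optimization oracle in a prescribed way. Theorem 2 places no condition on the queries or on how their answers are used.

## 6 The Dilemma in Polynomial Time

A learner that reads all $N$ columns can detect the decoys of §5 through their pairwise correlations. To hide them from such a learner, we use the following special case of the bipartite planted clique conjecture (Brennan and Bresler, 2020). On each side, the planted set is polynomially smaller than the square root of that side.

**Conjecture 1.** Fix $b\in(0,1/2)$. No randomized polynomial-time algorithm distinguishes the following two distributions with advantage bounded away from zero as $r\to\infty$:

- a uniform matrix in $\{\pm1\}^{r\times r^5}$;
- the same matrix with a uniformly located $\lfloor r^{1/2-b}\rfloor\times r^2$ submatrix set to $+1$.

**Theorem 3.** *Assume Conjecture 1. Fix $\varepsilon=1$, $\xi=1/256$ and constants $c,C>0$. No polynomial-time $\varepsilon$-DP learner solves the sparse problem for all admissible $(N,\gamma)$ with*
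$$m\le\gamma^{-8/3+c}L^C.$$
*The same holds for $(\gamma,\xi)$-learners.*

Informally, the reduction spreads the decoys' extra mistakes over about $\gamma^{-2}$ examples, the most that Lemma 2 permits. Two decoy columns then have inner product about $\gamma^4m^2$. This is below the noise level $\sqrt m$ when $m\ll\gamma^{-8/3}$. The reduction adapts the rotations by incidence matrices that Brennan and Bresler (2020) used for robust sparse mean estimation.

Bun and Zhandry (2016) proved computational hardness of private learning for a class built from encryption. Closer to our setting, Georgiev and Hopkins (2022) obtained gaps for private sparse mean estimation. They use the robustness of private algorithms whose failure probability is very small. Theorem 3 allows failure probability $1/2$, and by Theorem 1(b) it separates pure from approximate privacy.

The exponent in Theorem 3 is tight for the sparse problem.

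**Theorem 4.** *For all admissible parameters, a polynomial-time $\varepsilon$-DP learner solves the sparse problem with*
$$m=O\!\left(\frac{L^2}{\gamma^{8/3}\,\xi\,\varepsilon}\right).$$

The learner proposes a set close to the $d$ best attributes and accepts it with a probability computed by a semidefinite program. Small pairwise correlations certify that the set is safe to release. The program is related to the relaxation of sparse PCA by d'Aspremont et al. (2007). Convex relaxations were used as purely private scores by Hopkins et al. (2022).

## 7 Conclusion

The conflict between boosting and pure privacy does not come from the choice of a loss. Greedy selection costs a factor $\Theta(1/\gamma)$ in examples. Under Conjecture 1, every polynomial-time method pays at least $\gamma^{-2/3+o(1)}$. Approximate privacy avoids both costs.

Our lower bounds use many attributes, and do not exclude better algorithms on low-dimensional data. The main question left open is the polynomial-time exponent over all distributions that satisfy the WLA.

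# Appendix on Proofs

**Contents.** A: Theorem 1. B: Lemma 1. C: Lemma 2. D: Theorem 2. E: Theorem 3. F: Theorem 4.

## A Proof of Theorem 1

We use two standard facts.

First, draw one of $n$ candidates with probability proportional to $e^{\eta u(j)}$, and let $g=\max u-u(j)$ be its shortfall. Each candidate has probability at most $e^{-\eta g}$, so
$$\mathbb E[e^{\eta g}]\le n.\tag{1}$$

Second, the expected test error of an $(\varepsilon,\delta)$-DP learner is at most $e^\varepsilon$ times its expected training error, plus $\delta$. To see this, exchange a training example with a fresh one and apply the definition of DP. Since $e/3+1/20<1$, it suffices to reach expected training error $\xi/3$.

▷ **Algorithm.** Let $T=\lceil64\log(6/\xi)/\gamma^2\rceil$, $\lambda=\gamma/8$ and $\kappa=\xi m/6$. In round $t$, set
$$w_{ti}=\min\Big\{1,\ c_t\exp\Big(-\lambda y_i\sum_{s<t}x_{ij_s}\Big)\Big\},\qquad u_t(j)=\sum_iw_{ti}\,y_ix_{ij},$$
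where $c_t$ makes $\sum_iw_{ti}=\kappa$. Draw $j_t$ with probability proportional to $e^{\eta u_t(j)}$. Output the majority vote of $j_1,\dots,j_T$.

▷ **Privacy.** Fix $j_1,\dots,j_{t-1}$ and replace example $i$, so that its weight changes from $w$ to $w'$. The other weights change only through $c_t$. They therefore all move in the same direction, by a total of $|w-w'|$. Hence $u_t(j)$ changes by at most $w+w'+|w-w'|\le2$, and each round is $4\eta$-DP.

For (a), take $4\eta=\varepsilon/T$ and use basic composition. For (b), take $4\eta=\varepsilon/\sqrt{8T\log(1/\delta)}$. Privacy then follows from the theorem of Dwork et al. (2010): $T$ adaptive $\varepsilon_0$-DP steps are together $(\varepsilon_0\sqrt{2T\log(1/\delta)}+T\varepsilon_0(e^{\varepsilon_0}-1),\delta)$-DP.

▷ **Accuracy.** Let $a_t=(y_ix_{ij_t})_{i\in[m]}$, and let $\mathcal K$ be the set of probability vectors with entries at most $1/\kappa$. By the KKT conditions, $w_t/\kappa$ minimizes $\lambda\sum_{s<t}\langle p,a_s\rangle+\mathrm{KL}(p\|\mathrm{unif})$ over $p\in\mathcal K$. Relative entropy is $1$-strongly convex for the $\ell_1$ norm. The regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Theorem 2.11) thus gives, for all $p\in\mathcal K$,
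$$\frac1\kappa\sum_tu_t(j_t)\le\sum_t\langle p,a_t\rangle+\frac{\mathrm{KL}(p\|\mathrm{unif})}{\lambda}+\lambda T.$$

Suppose the vote makes at least $\kappa$ mistakes, and take $p$ uniform on them. The right side is at most $\log(6/\xi)/\lambda+\lambda T\le\gamma T/4$. The WLA gives $\max_ju_t(j)\ge\gamma\kappa$ in every round. The total shortfall $G$ is then at least $3\gamma\kappa T/4$.

Applying (1) round by round gives $\mathbb E[e^{\eta G}]\le N^T$, so $\Pr[G\ge2TL/\eta]\le N^{-T}\le\xi/6$. If $m\ge16L/(\eta\gamma\xi)$, then $3\gamma\kappa T/4\ge2TL/\eta$, and the expected training error is at most $\xi/6+\xi/6$. Substituting the two values of $\eta$ proves (a) and (b).

With exact maximization in each round we have $G=0$, so some vote of length $T$ has training error below $\xi/6$. For (c), draw a vote with probability proportional to $\exp(-\varepsilon\cdot\#\text{mistakes}/2)$. This is $\varepsilon$-DP. By (1) and Jensen's inequality, its expected training error is at most $\xi/6+2TL/(\varepsilon m)$. So $m\ge12TL/(\xi\varepsilon)$ suffices. ∎

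## B Proof of Lemma 1

Given $y$, the variables $yx_j$ for $j\in W$ are independent signs with mean $2\gamma$. By Hoeffding's inequality, the event
$$\frac1d\sum_{j\in W}yx_j\ge\gamma$$
fails with probability at most $e^{-d\gamma^2/2}\le N^{-2}$. This proves the first claim.

Let $P_W^*$ be $P_W$ conditioned on this event. Averaging over $j\in W$ shows that $P_W^*$ satisfies the $\gamma$-WLA. By Markov's inequality, a $(\gamma,\xi)$-learner trained on $P_W^*$ has error at most $2.5\xi$ under $P_W^*$ with probability at least $0.6$. Passing to $P_W$ changes the error by at most $N^{-2}\le\xi/2$. It changes the law of the sample by at most $mN^{-2}\le0.1$ in total variation. ∎

## C Proof of Lemma 2

▷ **One classifier is accurate for few sets.** Fix $V$ and a classifier $H$. Let $\mathcal W$ be the family of $d$-subsets $W\subseteq V$ with $\mathrm{err}_{P_W}(H)\le4\xi$, and let $p$ be the fraction of $d$-subsets of $V$ that lie in $\mathcal W$. We show that
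$$p\le N^{81}(d^2/|V|)^\ell.\tag{2}$$

Assume $p>0$ and put $A=\{x:H(x)=+1\}$. Then $\nu(A)\le4\xi/(1-8\xi)\le8\xi$, and $\nu_W(A)\ge1/2$ for all $W\in\mathcal W$.

Let $f_W=d\nu_W/d\nu$. Since the attributes are independent,
$$\mathbb E_\nu[f_Wf_{W'}]=(1+\chi)^{|W\cap W'|},\qquad\chi=\frac{16\gamma^2}{1-4\gamma^2}\le20\gamma^2.$$
Draw $W,W'$ independently and uniformly from $\mathcal W$. The Cauchy–Schwarz inequality gives
$$\frac14\le\Big(\mathbb E_\nu\big[\mathbf 1_A\,\mathbb E_Wf_W\big]\Big)^2\le8\xi\;\mathbb E\big[(1+\chi)^{|W\cap W'|}\big].\tag{3}$$

Put $t=\lceil\log(1/(64\xi))/\chi\rceil$. As $\xi\le1/256$, we have $1/(64\xi)\ge\xi^{-1/4}$, and so $t\ge\ell$. Overlaps smaller than $t$ contribute at most $8\xi e^{\chi(t-1)}\le1/8$ to the right side of (3).

A uniform $d$-subset of $V$ meets a fixed $d$-subset in at least $t$ points with probability at most $\binom dt(d/|V|)^t\le(d^2/|V|)^\ell$. Conditioning it to lie in $\mathcal W$ multiplies this bound by at most $1/p$. Moreover $(1+\chi)^d\le e^{20\gamma^2d}\le N^{81}$. Hence (3) yields
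$$\frac18\le\frac{8\xi\,N^{81}(d^2/|V|)^\ell}{p}.$$
Since $64\xi\le1$, inequality (2) follows.

▷ **Erasing $R$.** Let $S^\circ$ be $S$ with every example in $R$ replaced by one fixed example. For each value of $(S,W,V,R)$ with $|R|\le k$, group privacy gives
$$\Pr[\mathrm{err}_{P_W}(\mathcal M(S))\le4\xi]\le e^{\varepsilon k}\Pr[\mathrm{err}_{P_W}(\mathcal M(S^\circ))\le4\xi].$$
Average over the masked sample. Given $V$, $R$, $S^\circ$ and $\mathcal M(S^\circ)$, the set $W$ is still uniform in $V$. So (2) bounds the averaged probability on the right. ∎

## D Proof of Theorem 2

For $c_0\le1$, both claimed bounds are at most $L(\gamma\xi\varepsilon)^{-3}\le N$. We may thus assume $m\le N$ and, by Lemma 1, that $\mathcal M$ solves the sparse problem.

Admissibility gives $\ell\ge2700$ and $1/\gamma\le\xi N^{1/50}$. Since $N^{1/50}\ge L^2/5000$, we get
$$d^2\le25L^2\xi^4N^{4/50}\le N^{1/10}.$$
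Whenever $|V|\ge N^{1/5}$, the bound of Lemma 2 is therefore at most $e^{\varepsilon k}N^{81-\ell/10}\le e^{\varepsilon k}N^{-1-\ell/20}$. For such a masked sample,
$$\Pr\big[|R|\le k,\ \mathrm{err}_{P_W}(\mathcal M(S))\le4\xi\big]\ge0.3\quad\Longrightarrow\quad\varepsilon k\ge\frac{L\log(1/\xi)}{1600\gamma^2}.\tag{4}$$

▷ **Unrestricted learners.** Draw $W$ uniformly and $S\sim P_W^m$. Let $V=[N]$, and let $R$ index the positive examples. The negative examples are independent of $W$, so this is a masked sample. By Markov's inequality, $|R|\le80\xi m$ with probability at least $0.9$. Now (4) with $k=80\xi m$ proves the first bound.

▷ **Decoys for greedy learners.** Draw $W$ and $S$ as above. Draw a uniform set $J\subseteq[N]\setminus W$ of size $K=\lceil N^{1/5}\rceil$, independently of $S$ given $W$. Put each positive example in $R$ independently with probability $\rho=4\gamma/(1+2\gamma)$.

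Form $S'$ from $S$ by redrawing the columns in $J$. For $j\in J$:

- if $i\in R$, set $x'_{ij}=-1$;
- if $i\notin R$, draw $x'_{ij}$ independently with mean $2\gamma y_i$.

Let $V=W\cup J$. Outside $R$, given the labels, the entries of $S'$ are independent. Their mean is $2\gamma y_i$ in the columns of $V$ and $-2\gamma$ elsewhere. This law depends on $(W,J)$ only through $V$, and the labels and $R$ are independent of $(W,J)$. Hence $(S',W,V,R)$ is a masked sample. Also $\mathbb E|R|\le32\gamma\xi m$, so $|R|\le320\gamma\xi m$ with probability at least $0.9$.

The choice of $\rho$ gives $(1-\rho)2\gamma-\rho=-2\gamma$. Averaging over $R$, we obtain the following property.

> (∗) Condition on the labels, $W$, $J$ and the columns outside $J$. For each single $j\in J$, column $j$ has the same law in $S'$ as in $S$: its entries are independent with mean $-2\gamma$.

▷ **The learner does not see the decoys.** Run $\mathcal M$ on $S$ and on $S'$ with the same coins. Consider also a *reference run* with these coins, in which every query is maximized over $[N]\setminus J$ only. If needed, extend $\mathcal M$ arbitrarily to answer sequences that no sample produces, keeping its limit on queries. The reference run is determined by the coins and the variables conditioned on in (∗).

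Say that a column with index in $J$ *interferes* if it would beat the answer to some query of the reference run, ties being broken by index. If no column of $S$ interferes, the run on $S$ equals the reference run. The same holds for $S'$.

Suppose some column of $S$ interferes. At the first query where this happens, the run on $S$ returns an index in $J$. That run returns at most $\sqrt N$ indices and is independent of $J$ given $W$. Therefore
$$\Pr[\text{some column of }S\text{ interferes}]\le\tau:=\frac{K\sqrt N}{N-d}.$$
By (∗), each of the $K$ redrawn columns of $S'$ interferes with the same probability as the corresponding column of $S$, which is at most $\tau$. By a union bound, the runs on $S$ and $S'$ agree except with probability
$$(K+1)\tau\le12N^{-1/10}\le0.1.$$

With probability at least $0.5-0.1-0.1$, we thus have both $|R|\le320\gamma\xi m$ and $\mathrm{err}_{P_W}(\mathcal M(S'))\le3\xi$. Now (4) with $k=320\gamma\xi m$ proves the second bound. ∎

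## E Proof of Theorem 3

Suppose that such a learner $\mathcal M$ exists. We refute Conjecture 1 for $b=\min\{c/20,1/100\}$. For large $r$, choose a prime $q\in[r^{1/4},2r^{1/4}]$ and set
$$k_0=\lfloor r^{1/2-b}\rfloor,\qquad\gamma=1/\lceil r^{3/8+2b}\rceil,\qquad N=r^{20},\qquad\mu=1/\log r.$$
These parameters are admissible. Since $(3/8+2b)(8/3-c)<1$, the learner uses $m\le r\le q^4$ examples. In particular $m\le N$, so Lemma 1 reduces the claim for $(\gamma,\xi)$-learners to the claim for the sparse problem.

In the planted case, let $I\subseteq[r]$ be the set of planted rows.

▷ **Step 1: from signs to Gaussians.** This is the rejection method of Ma and Wu (2015) and Brennan et al. (2018). Let $f(g)=\min\{e^{\mu g-\mu^2/2},2\}-1\in[-1,1]$. Given an entry $s\in\{\pm1\}$, repeatedly draw $g\sim\mathcal N(0,1)$ and accept it with probability $(1+sf(g))/2$.

Put $\zeta=-\mathbb Ef(g)$. Then
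$$0\le\zeta\le\Pr_{g\sim\mathcal N(\mu,1)}[\mu g-\mu^2/2>\log2]=e^{-\Omega(\log^2r)}.$$
The accepted value has density $(1+sf)/(1-s\zeta)$ with respect to $\mathcal N(0,1)$. In total variation, it is within $O(\zeta)$ of $\mathcal N(\mu,1)$ if $s=+1$, and within $O(\zeta)$ of $\mathcal N(0,1)$ if $s$ is uniform.

Apply this to all $r^6$ entries, with at most $r$ attempts each. Up to total variation $o(1)$, we obtain a matrix $G$ with the following law, given the planted locations. Its columns are independent. Planted columns have law $\mathcal N(\mu\mathbf 1_I,\mathrm{Id})$, and the others have law $\mathcal N(0,\mathrm{Id})$. We analyze this ideal law.

▷ **Step 2: spreading the planted rows.** Consider the lines of $\mathbb F_q^4$ whose direction is $a_t=(1,t,t^2,t^3)$ for some $t\in\mathbb F_q$. There are $q^4$ such lines. Let $B$ be the incidence matrix, with rows indexed by points and columns by lines. For any function $\phi$ on $\mathbb F_q^4$,
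$$(BB^\top\phi)(z)=\sum_{t,s\in\mathbb F_q}\phi(z+sa_t).$$
The additive character with frequency $u$ is thus an eigenvector, with eigenvalue $q\cdot|\{t:\langle u,a_t\rangle=0\}|$. For $u\neq0$ this is at most $3q$, because $\langle u,a_t\rangle$ is a nonzero polynomial in $t$ of degree at most three.

Subtracting $q^{-3}$ from each entry of $B$ projects its columns onto the orthogonal complement of the constants. The result has operator norm at most $\sqrt{3q}$. Keep any $r$ of its columns, index them by $[r]$, and call this matrix $\bar B$.

Let $\theta$ satisfy $\Pr[\mathcal N(0,1)\le\theta]=1/2+\gamma$, so that $0<\theta\le3\gamma$. Put
$$A=-\frac{2\theta q^3}{\mu k_0}\bar B.$$
Then $\|A\|=O(\gamma q^{7/2}/(\mu k_0))=O(r^{-b}\log r)$, which is below $1/2$ for large $r$. With $G'$ a fresh standard Gaussian matrix, compute
$$Y=AG+(\mathrm{Id}-AA^\top)^{1/2}G'.$$
The entries of $Y$ are independent Gaussians with variance one. Their mean is zero outside the planted columns, and each planted column has mean vector $\mu A\mathbf 1_I$. This vector equals $2\theta$ at every point that lies on none of the lines indexed by $I$.

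Number the points from $1$ to $q^4$, and let $R$ be the set of $i\in[m]$ that lie on one of those lines. Then $|R|\le qk_0\le2r^{3/4}$.

▷ **Step 3: building the sample.** Draw a uniform $d$-set $W\subseteq[N]$. Assign the $r^5$ columns of $Y$ to uniformly random distinct indices outside $W$. Draw independent labels with $\Pr[y_i=+1]=8\xi$. If $y_i=-1$, draw $x_i\sim\nu$. If $y_i=+1$, proceed as follows:

- for an index $j$ assigned to a column of $Y$, set $x_{ij}=\mathrm{sign}(Y_{ij}-\theta)$;
- for $j\in W$, draw $x_{ij}$ independently with mean $2\gamma$;
- for every other $j$, draw $x_{ij}$ independently with mean $-2\gamma$.

In the first case, $x_{ij}$ has mean $-2\gamma$ if $Y_{ij}$ has mean $0$, and mean $2\gamma$ if $Y_{ij}$ has mean $2\theta$.

Run $\mathcal M$ on this sample $S$. Estimate the error of its output on $r$ fresh examples from $P_W$, which is possible because the reduction knows $W$. Answer "uniform" if the estimate is at most $3.5\xi$.

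All steps take polynomial time. Only signs are passed to $\mathcal M$, so working with polynomially many bits of precision changes the law of $S$ by $o(1)$.

▷ **Analysis.** In the uniform case, $S\sim P_W^m$ given $W$. The test answers "uniform" with probability at least $1/2-o(1)$.

In the planted case, let $J$ be the set of indices assigned to the planted columns, and let $V=W\cup J$. The pair $(W,J)$ is uniform among disjoint sets of sizes $d$ and $r^2$, and is independent of $I$ and the labels. Given these variables, the entries outside $R$ are independent, with mean $2\gamma y_i$ in the columns of $V$ and $-2\gamma$ elsewhere. So $(S,W,V,R)$ is a masked sample.

We have $d^2/|V|=O(r^{-1/2+8b}\log^2r)\le r^{-1/4}$ and $\ell=\Omega(r^{3/4+4b})$. By Lemma 2,
$$\Pr[\mathrm{err}_{P_W}(\mathcal M(S))\le4\xi]\le\exp\big(2r^{3/4}+81L-(\ell/4)\log r\big)=o(1).$$
The test therefore answers "uniform" with probability $o(1)$. Its advantage is at least $1/2-o(1)$, contradicting Conjecture 1. ∎

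## F Proof of Theorem 4

Set $n_0=\lceil500L^2\gamma^{-8/3}\rceil$ and $\eta=3L/(\gamma n_0)$.

▷ **The score.** For a $d$-set $U$ and a vector $z\in[0,1]^N$ with $\sum_jz_j=d$, write $v=z-\mathbf 1_U$ and $\Delta=\sum_{j\notin U}z_j$. Let $\mathcal C(U)$ be the set of pairs $(z,Z)$, with $Z$ a symmetric $N\times N$ matrix, such that
$$Z\succeq vv^\top,\qquad\mathrm{tr}\,Z\le2\Delta,\qquad\sum_{j,j'}|Z_{jj'}|\le4d\Delta.$$
For a list $D$ of vectors in $\{\pm1\}^N$, define
$$\Psi_D(U)=\max_{(z,Z)\in\mathcal C(U)}\Big\{3L\Delta+\sum_{x\in D}\big(\eta\langle x,v\rangle+\eta^2x^\top Zx\big)\Big\}.$$

This is a bounded semidefinite program. It has a strictly feasible point with inverse-polynomial slack: move $z$ slightly from $\mathbf 1_U$ toward $(d/N)\mathbf 1$, and take $Z=vv^\top+(\Delta/N)\mathrm{Id}$. The ellipsoid method therefore computes, in deterministic polynomial time, a rational number $p_D(U)$ with
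$$e^{-\Psi_D(U)-1/4}\le p_D(U)\le e^{-\Psi_D(U)}.$$

The score has two properties, valid for every $D$. First, each summand is at least $t+t^2\ge-1/4$, where $t=\eta\langle x,v\rangle$. Inserting a vector $x$ into $D$ thus gives
$$\Psi_{D+x}(U)\ge\Psi_D(U)-1/4.\tag{5}$$

Second, let $U_D$ consist of the $d$ indices with the largest column sums in $D$, ties being broken by index. The choice $z=\mathbf 1_{U_D}$, $Z=vv^\top$ is feasible and makes the sum over $D$ nonnegative. Hence
$$\Psi_D(U)\ge3L\,|U_D\setminus U|.\tag{6}$$

▷ **One trial.** Let $\Lambda=\sum_UN^{-3|U_D\setminus U|}$, where the sum is over $d$-sets. By symmetry, $\Lambda$ does not depend on $D$. At most $N^{2k}$ sets have $|U_D\setminus U|=k$, so $1\le\Lambda\le N/(N-1)$.

A trial on $D$ draws $U$ with probability $N^{-3|U_D\setminus U|}/\Lambda$. It does so by drawing the distance $k$ and then exchanging $k$ random elements of $U_D$ with $k$ random elements of its complement. It returns $U$ with probability $\frac12p_D(U)N^{3|U_D\setminus U|}$, which is at most $1/2$ by (6). Otherwise it returns $\bot$.

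Each set $U$ is thus returned with probability $p_D(U)/(2\Lambda)$, and $\bot$ with probability at least $1/2$. By (5) and $e^{1/2}<2$, every outcome $o$, including $\bot$, satisfies
$$\Pr[\mathrm{trial}(D+x)=o]\le2\Pr[\mathrm{trial}(D)=o].\tag{7}$$

▷ **The learner.** Let $\beta=\varepsilon/6$. Form $D$ by keeping each positive observation independently with probability $\beta$, and run a trial. Do this twice, with independent coins. Output the majority vote over the first set returned, or a constant classifier if both trials return $\bot$.

▷ **Privacy.** Fix all examples except the $i$-th. Let $a$ be the probability that a subsampled trial returns $o$ when example $i$ is omitted. Whatever example $i$ is, it is kept with probability at most $\beta$. By (7), the probability of $o$ then lies in $[(1-\beta)a,(1+\beta)a]$. Since $(1+\beta)/(1-\beta)\le e^{3\beta}$, each subsampled trial is $\varepsilon/2$-DP. The learner is therefore $\varepsilon$-DP on all samples.

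▷ **Accuracy.** Take $m=\lceil2n_0/(8\xi\beta)\rceil$, which is the claimed order. Consider one trial and let $n=|D|$. A Chernoff bound gives $n\ge n_0$ except with probability $e^{-n_0/4}$.

Given $n\ge n_0$, the vectors of $D$ are independent draws from $\nu_W$. By Hoeffding's inequality and a union bound, both of the following hold except with probability $2N^{-2}$:

- every column sum is within $\gamma n$ of its mean;
- for all $j\ne j'$, $\ \big|\sum_{x\in D}x_jx_{j'}\big|\le4\gamma^2n+\sqrt{8nL}$.

Under these conditions, each column sum in $W$ exceeds each column sum outside $W$ by at least $2\gamma n$. So $U_D=W$, and every $(z,Z)\in\mathcal C(W)$ satisfies
$$\sum_{x\in D}\langle x,v\rangle\le-2\gamma n\Delta.$$
Separating the diagonal of $Z$ from its other entries and using $d\le5L/\gamma^2$,
$$\sum_{x\in D}x^\top Zx\le2n\Delta+4d\Delta\big(4\gamma^2n+\sqrt{8nL}\big)\le n\Delta\Big(82L+\frac{57L^{3/2}}{\gamma^2\sqrt{n_0}}\Big).$$

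Our choice of $n_0$ ensures that
$$\frac\eta\gamma\Big(82L+\frac{57L^{3/2}}{\gamma^2\sqrt{n_0}}\Big)=\frac{246L^2}{\gamma^2n_0}+\frac{171L^{5/2}}{\gamma^4n_0^{3/2}}\le1.$$
Also $3L\le\eta\gamma n$. The objective defining $\Psi_D(W)$ is therefore at most $\Delta(\eta\gamma n-2\eta\gamma n+\eta\gamma n)=0$. With (6), this gives $\Psi_D(W)=0$.

The trial then returns $W$ with probability at least $e^{-1/4}/(2\Lambda)\ge0.38$, and returns another set with probability at most $1/N$. Over the two trials, the learner selects $W$ with probability at least
$$1-0.62^2-2\big(N^{-1}+2N^{-2}+e^{-n_0/4}\big)>\frac12.$$
By Lemma 1, its error is then at most $N^{-2}\le3\xi$. ∎
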